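# A Short Proof of Incremental Learning in the Anticipation Model

Claude

*Autonomous unpublished manuscript*

Abstract—**Wang and Yuwono's theorem on sequential training of the anticipation model is proven from a single invariant. As in their theorem, each sequence begins with a unique identifier, and the detector of the longest matching context wins the competition. It suffices to have one detector for each component to be anticipated, and a short-term memory as long as the degree of the sequence set. The invariant says that a detector remains the winner at the place of its latest mismatch, and is no longer than the context required there. No induction on the number of sequences and no earlier result about the model is used. The same argument bounds the total number of mismatches under every order of presentation. The longest-match property is derived from the network equations for a sufficiently large normalization constant, small initial weights, and traces that remain positive throughout short-term memory.**

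## I. INTRODUCTION

A memory for temporal patterns is most useful when it can be extended one pattern at a time. McCloskey and Cohen [6] and Ratcliff [7] showed that multilayer perceptrons do poorly in this respect, because new training can destroy what was learned before. A basic question about any sequential memory is therefore whether repairing old sequences and learning new ones can undo each other forever.

Wang and Arbib [9] stored a complex sequence in detectors, each of which recognizes a short stretch of the past and triggers the next component. Wang and Yuwono [10] introduced the *anticipation model*, in which a detector lengthens its stretch whenever it anticipates wrongly, and showed that it can learn a single sequence. The idea of enlarging a context to resolve a conflict appears earlier in the work of Kohonen [3]. Mistake bounds, in the sense of Littlestone [5], have been obtained for other sequence predictors by Dekel *et al.* [1], Kim and Walder [2], and Kosoy [4]. Those predictors use different update rules, and we do not rely on their analyses.

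The main theorem of Wang and Yuwono's later paper [11] states that, with enough detectors and enough short-term memory (STM), the anticipation model learns any finite set of uniquely identified sequences sequentially. Their proof is an induction on the number of sequences. Its base is the theorem of [10], which has to be strengthened to cover a network that is not blank. Its step treats the new sequence by three cases, then the retraining of the old sequences, and then the alternation between the two. The alternation is stopped by observing that both the degrees and the number of the detectors in use are bounded. The bound on their number is stated without an argument that covers retraining. Wang [8] gave a later account of the model. We know of no simplification of the proof, although we have not had access to the full texts of [8] and [10].

In this paper we keep the closing idea of Wang and Yuwono, that boundedly many degrees cannot grow forever, and discard the rest. What we add is to charge each detector to the place of its *latest mismatch*. One invariant then gives both bounds, and the theorem follows by adding up the degrees. The proof needs only the numbers of detectors and STM units specified in Remarks 1 and 3 of [11], and it covers the relaxed training schedules of their Remark 2.

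Section II fixes the terminology and describes the model. Section III proves the theorem, and Section IV illustrates the proof on a small example. Section V contains some discussion. The Appendix derives the description in Section II from the network equations, so that nothing has to be taken from [10].

## II. THE ANTICIPATION MODEL

### A. Terminology

Let $S_1,\ldots,S_k$ be finite sequences over a set of $n$ symbols. As in [11], the first component of each sequence is its *identifier*, and it occurs nowhere else in any of the sequences. We say *word* for a string of symbols and *suffix* for a right subsequence.

A *history* is a nonempty proper prefix of one of the sequences. Its *successor* is the component that follows it. The number of histories is

$$N=\sum_{i=1}^k |S_i|-k .$$

The *context* of a history $h$ is its shortest nonempty suffix such that all histories ending in that suffix have the same successor. The context exists because, owing to the identifier, no other history ends in $h$. Its length is denoted by $\deg(h)$, so that $1\le\deg(h)\le |h|$. The *degree of the set* is $D=\max_h\deg(h)$.

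### B. Network Description

The network has $m$ detectors. Its STM has $r$ shift-register (SR) units for each symbol, and so holds the last $r$ inputs. Detector $i$ stores a word $w_i$, whose length $d_i$ is the *degree* of the detector, and a *link* to the symbol that it anticipates. Initially every detector is *uncommitted*, meaning that its word is empty and it has no link. A detector *matches* a history if its word is a suffix of that history. In particular, an uncommitted detector matches every history.

A training step at a history $h$ has two parts.

1) *Competition:* Among the detectors that match $h$, one of greatest degree wins. Call it $z$. Ties may be broken arbitrarily.
2) *Learning:* If $z$ is linked to the successor of $h$, nothing changes. Otherwise a *mismatch* occurs. Then $w_z$ is replaced by the suffix of $h$ that is one symbol longer, and the link of $z$ is set to the successor of $h$. From then on $z$ is *committed*.

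This is the rule analyzed in [11], with its three cases merged by means of the empty word. The preference for longer words is called *temporal masking* there. We call a step *blocked* if no detector matches $h$, or if the new word would need more than $\min(r,|h|)$ symbols.

A *sweep* of a sequence performs a training step at each of its histories in order. In generation, the network is given an identifier, and the link of each winner supplies the next input. The network *produces* a sequence if its remaining components are obtained in this way.

## III. INCREMENTAL LEARNING

The *sequential learning procedure* of [11] has $k$ rounds. To *train* a sequence is to sweep it until a sweep has no mismatch. Round $j$ first trains $S_j$ and then runs *retraining cycles*. A cycle goes through $S_1,\ldots,S_j$ and trains each sequence that the network fails to produce. The round ends with the first cycle in which no failure is found.

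*Theorem 1:* Let $S_1,\ldots,S_k$ have unique identifiers, and let the model of Section II-B have $m\ge N$ and $r\ge D$. In whatever order the histories are presented, no step is blocked, at most $N$ detectors are committed, and the total number of mismatches is at most

$$B=\sum_h \deg(h)\le ND .$$

In particular, the sequential learning procedure terminates, and at the end of round $j$ the network produces all of $S_1,\ldots,S_j$.

*Proof:* Define the *home* of a committed detector to be the history at which it last mismatched. Its word is thus a suffix of its home, and its link is the successor of its home. We show that training preserves the following statement, which is vacuous at the start.

> $(*)$ If a detector $y$ has home $g$, then $d_y\le\deg(g)$, and every other detector that matches $g$ has degree less than $d_y$.

While $(*)$ holds, no two detectors share a home, so at most $N$ are committed. Also, every history is matched: either an uncommitted detector remains, or all $m\ge N$ detectors have homes and every history is a home.

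Only a mismatch changes the network. Suppose that a detector $z$ of degree $d$ mismatches at $h$.

Consider $z$ itself. We have $d<\deg(h)$. This is clear if $d=0$, and otherwise $w_z$ is a suffix of both $h$ and the old home of $z$, whose successors differ. Hence $d+1\le\deg(h)\le\min(r,|h|)$, and the step is not blocked. Since $z$ won, no other detector matching $h$ has degree above $d$. So $(*)$ holds for $z$ at its new home $h$.

Now consider any other detector $y$ with a home $g$. It can be affected only if the new word of $z$ is a suffix of $g$. In that case the old word of $z$ was also a suffix of $g$, so $d+1\le d_y$ by $(*)$. Equality would make $w_y$ equal to the new word of $z$, and then $y$ would have beaten $z$ at $h$. Hence $d+1<d_y$, and $(*)$ is preserved.

Every mismatch adds one to the sum of the degrees. By $(*)$ and the distinctness of homes, this sum never exceeds $B$. So there are at most $B$ mismatches.

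Finally, $(*)$ rules out ties between committed detectors, so generation retraces any sweep that has no mismatch. A sweep of a sequence that is not produced therefore contains a mismatch. Thus every sweep of a training except the last, and every cycle of a round except the last, contains a mismatch. Each round therefore ends, and its last cycle verifies all the sequences presented so far. Q.E.D.

*Remark 1:* Neither condition can be lowered in general. If all components are distinct, the $N$ successors need $N$ different links, and hence $N$ detectors. If $r<D$, then two histories with different successors agree in their last $r$ symbols, and the STM cannot tell them apart.

*Remark 2:* Because the order is arbitrary, retraining may be postponed at will. Under any schedule that keeps returning to each sequence, there is a last mismatch. After it the words and links are fixed, and all the sequences are produced.

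*Remark 3:* The identifiers served only to give every history a well-defined successor and a context. If the STM is cleared before each presentation, the proof applies to any set with this property. The case $k=1$ then gives the theorem of [10] that a sequence of length at most $m$ and degree at most $r$ can be learned.

## IV. A SEQUENTIAL TRAINING EXAMPLE

Wang and Yuwono illustrate interference with the sequences C-A-T and E-A-R. The same pair shows why homes are the right way to count detectors. Table I lists the sweeps that contain a mismatch. Each committed detector is written as word → link, with its home in brackets.

TABLE I
SEQUENTIAL TRAINING WITH TWO SEQUENCES

| Sweep | Detector 1 | Detector 2 | Detector 3 | Detector 4 |
|---|---|---|---|---|
| C-A-T | C → A [C] | A → T [CA] | | |
| E-A-R | C → A [C] | EA → R [EA] | E → A [E] | |
| C-A-T | C → A [C] | EA → R [EA] | E → A [E] | A → T [CA] |

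The history CA commits two detectors, so the bound $N$ cannot be obtained by charging a detector to the history that first committed it. However, CA commits its second detector only after the first has moved to a new home. At the end there are $N=4$ committed detectors, and five mismatches have occurred against the bound $B=6$.

The example also shows that temporal masking is essential. Suppose that the shorter of two matching committed detectors were to win. Detector 4 would then mismatch at EA and become a copy of detector 2. The history CA would commit a fifth detector, which would meet the same fate, and so on until the supply ran out. The invariant $(*)$ excludes this behavior.

## V. DISCUSSION

The proof makes no distinction between old and new sequences, or between training and retraining. This is why it needs neither an induction on $k$ nor a separate theorem for one sequence. Interference amounts to a detector changing its home, and each such change uses up one of at most $B$ increments of degree.

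Wang and Yuwono observed in simulations that the amount of retraining per round does not seem to grow with the number of stored sequences. Theorem 1 gives an averaged form of this observation. If every sequence has length at most $L$, then $\deg(h)\le|h|$ yields $B\le kL(L-1)/2$. The number of sweeps that contain a mismatch, averaged over the $k$ rounds, is therefore at most $L(L-1)/2$, whatever the value of $k$. We do not claim this bound for each individual round. Like the theorem of [11], ours concerns the basic model and not its extension by a chunking network.

## APPENDIX

Here we check that the network equations (A1)–(A9) of [11] carry out the rule of Section II-B. That normalization yields temporal masking is a result of [10], which is quoted without proof in [11]. We give a short limiting argument for it.

Let $v_l=1-\delta(l-1)$ for $1\le l\le r$, where $\delta>0$ and $v_r>0$. The choice $\delta=1/r$ of [11] qualifies. SR unit $(j,l)$ has activity $v_l$ if the $l$th most recent input is symbol $j$, and zero otherwise. A detector of degree $d$ sees the vector $x$ obtained from these activities by setting to zero all entries with $l>\max(d,1)$. For $d\ge1$, this vector encodes the last $d$ inputs.

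A detector with weight vector $W$ and threshold $\theta$ has activity $E=W\cdot x$ if $W\cdot x\ge\theta$, and $E=0$ otherwise. The most active detector wins, and only the winner adapts. On a mismatch its degree is incremented and its link is reset. Then, with $x$ taken at the updated degree, its weights and threshold become

$$W'=\frac{W+\alpha x}{\alpha C+\|W+\alpha x\|_1},\qquad \theta'=W'\cdot x . \tag{1}$$

Here $\alpha>0$ is the learning rate and $C$ is the normalization constant. After a correct anticipation, (1) may be either applied or skipped. Initial weights and thresholds are not listed in [11]. We take zero thresholds and any weights in $(0,1/(2C)]$.

*Proposition 1:* With these initial values, and for all $C$ larger than a constant depending only on $\alpha,\delta,n,r$, the network follows the rule of Section II-B as long as no step is blocked.

*Proof:* Take $C\ge1$. Every weight is less than one, both initially and after (1). By (1) again, every weight is at all times at most $(1+\alpha)/(\alpha C)$. Consequently

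$$CW'=\frac{x+W/\alpha}{1+\|W+\alpha x\|_1/(\alpha C)}=x+O(1/C),$$

where the implied constants, here and below, depend only on $\alpha,n,r$.

Consider a committed detector of degree $d$. Let $x$ be the vector used in its latest update, and take its word to be the one encoded by $x$. Then $CW=x+O(1/C)$ and $\theta=W\cdot x$. Let $u$ be the vector that it sees now. If $u\ne x$, then $x\cdot u\le x\cdot x-v_r^2$, so

$$C(W\cdot u-\theta)\le -v_r^2+O(1/C),$$

and the detector is silent for large $C$. If $u=x$, it reaches its threshold, and

$$CE=v_1^2+\cdots+v_d^2+O(1/C).$$

The sums $v_1^2+\cdots+v_d^2$ start at one and grow by at least $v_r^2$ with each unit of $d$. An uncommitted detector has $0<CE\le 1/2$. For large $C$, therefore, exactly the matching detectors are active, and a greater degree gives a greater activity. Inputs left in the STM by an earlier sweep cannot create a match, because a stored word can contain an identifier only in its first position. This is the competition rule.

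After a correct anticipation, the winner sees the vector that it already stores, so its word and link are unchanged. After a mismatch at degree $d$, the vector used in (1) encodes the last $d+1$ symbols of the history. This is the learning rule. Q.E.D.

By Theorem 1, no step is blocked when $m\ge N$ and $r\ge D$, so the theorem holds for the network equations with these parameters. It holds equally for any other parameters that realize the rule of Section II-B. We have not tried to find the least admissible $C$, or to verify the numerical values used in the simulations of [11].

## REFERENCES

[1] O. Dekel, S. Shalev-Shwartz, and Y. Singer, "Individual sequence prediction using memory-efficient context trees," *IEEE Trans. Inform. Theory*, vol. 55, pp. 5251–5262, 2009.

[2] D. Kim and C. Walder, "Self-bounded prediction suffix tree via approximate string matching," arXiv:1802.03184, 2018.

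[3] T. Kohonen, "Dynamically expanding context, with application to the correction of symbol strings in the recognition of continuous speech," in *Proc. 8th Int. Conf. Pattern Recognition*, 1986, pp. 1148–1151.

[4] V. Kosoy, "Stringological sequence prediction I: Efficient algorithms for predicting highly repetitive sequences," arXiv:2603.26852, 2026.

[5] N. Littlestone, "Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm," *Machine Learning*, vol. 2, pp. 285–318, 1988.

[6] M. McCloskey and N. J. Cohen, "Catastrophic interference in connectionist networks: The sequential learning problem," *Psych. Learning Motivat.*, vol. 24, pp. 109–165, 1989.

[7] R. Ratcliff, "Connectionist models of recognition memory: Constraints imposed by learning and forgetting functions," *Psych. Rev.*, vol. 97, pp. 285–308, 1990.

[8] D. L. Wang, "Anticipation model for sequential learning of complex sequences," in *Sequence Learning*, Lecture Notes in Computer Science, vol. 1828. Berlin: Springer, 2000, pp. 53–79.

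[9] D. L. Wang and M. A. Arbib, "Complex temporal sequence learning based on short-term memory," *Proc. IEEE*, vol. 78, pp. 1536–1543, 1990.

[10] D. L. Wang and B. Yuwono, "Anticipation-based temporal pattern generation," *IEEE Trans. Syst., Man, Cybern.*, vol. 25, pp. 615–628, 1995.

[11] D. L. Wang and B. Yuwono, "Incremental learning of complex temporal patterns," *IEEE Trans. Neural Networks*, vol. 7, pp. 1465–1481, 1996.
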